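# The optimal breakdown value of an autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an autoregression of order $p$, one outlying observation enters $p+1$ rows of the lag matrix. This limits casewise robust regression to a fraction $1/(2p+2)$ of outliers, and cellwise robust methods have been suggested instead. This article determines how far any method can go. An adversary replaces a fraction $\varepsilon$ of a Gaussian series, and we require the relative error of the fitted spectrum to stay bounded over all stationary models of order $p$. The optimal breakdown value is exactly $1/(p+2)$ for even $p$, and $1/(p+1)$ for odd $p$ other than 1 and 5. It is $1/4$ for $p=1$, and lies between $1/8$ and $1/6$ for $p=5$. The upper bound holds for all estimators. The optimum is attained by a cellwise minimum distance estimator that is fully efficient on clean data. For small $\varepsilon$ the minimax bias is of order $\varepsilon p$, however close the roots come to the unit circle.

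## 1 Introduction

Outliers do more harm in a time series than in a sample of independent cases, because each observation is used several times. Consider the stationary autoregressive model AR($p$),
$$X_t=\beta_1X_{t-1}+\dots+\beta_pX_{t-p}+\sigma W_t ,$$
where the $W_t$ are independent standard Gaussian variables. It is usually fitted by a regression on the lag matrix, whose rows are $(X_t,\dots,X_{t-p})$. One outlier spoils $p+1$ of these rows. Affine equivariant regression therefore has a breakdown value of at most $1/(2p+2)$, see Rousseeuw and Leroy (1987, Section 7.2).

Raymaekers and Rousseeuw (2023, Section 2.7) pointed out that the outlier spoils only one cell in each of those rows. It is thus a cellwise outlier in the sense of Alqallaf et al. (2009). They replaced every seventh value of an AR(3) series, which exceeds the bound $1/8$, and found that cellwise methods still gave a good fit.

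This raises the question of how much can be gained. The cellwise breakdown bounds of that paper do not answer it. They assume an exact fit property, and they let each cell be changed separately, whereas the cells of a lag matrix are tied together.

We answer the question for a criterion that is uniform over the stationarity region. Cellwise methods can gain a factor of about two over $1/(2p+2)$, and no method can gain more. The obstacle is aliasing: a periodic set of outliers can hide a weak spectral peak behind stronger ones.

Section 2 reviews earlier work and defines the criterion and the estimator. Section 3 obtains the optimal breakdown value, and Section 4 the minimax bias. Section 5 discusses the limits of the results, and Section 6 concludes. All proofs are in the Appendix.

## 2 Methods for dealing with outliers in autoregressions

### 2.1 Earlier work

Künsch (1984) and Martin and Yohai (1986) developed influence functions for time series, and Martin and Yohai (1991) studied bias robust autoregression. Muler et al. (2009) constructed consistent estimators that limit the propagation of outliers, and computed bias curves numerically for first-order models. Ma and Genton (2000) obtained the breakdown value $1/4$ for an autocovariance estimator. More recent methods use hard thresholding (Bhatia et al., 2016) or remove the residuals that follow an outlier (Yang and Sandberg, 2026). Chen et al. (2021) treat filtering in a known system with outliers at random times.

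What breakdown should mean for dependent data has itself been debated. Genton and Lucas (2003) proposed a definition based on the estimate losing its dependence on the clean data. Davies and Gather (2005) argued that useful upper bounds come from a group structure, which autoregressions lack.

For independent cases, Liu et al. (2021) related cellwise contamination to couplings that differ in few cells. Diakonikolas et al. (2025) used such couplings to obtain sharp rates in regression with isotropic covariates. We are not aware of sharp bounds for autoregressions of general order that apply to all estimators.

### 2.2 Uniform bias and breakdown

We write $\int$ for the average over $[-\pi,\pi]$, and identify a model with its spectral density
$$f(\omega)=\sigma^2\prod_{j=1}^p|e^{i\omega}-\alpha_j|^{-2}.$$
The *poles* $\alpha_j$ lie in the open unit disc, may be zero, and are closed under conjugation. The set $\mathcal F_p$ of these densities consists of the reciprocals of the positive even trigonometric polynomials of degree at most $p$.

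The error of a fit $g$ is measured by
$$\rho(f,g)=\max_\omega|\log g(\omega)-\log f(\omega)| .$$
This is the largest absolute log ratio between the fitted and the true variance of a linear combination of the $X_t$. It thus registers both explosion and implosion.

The *maximum bias* $B(\hat f,f,\varepsilon)$ of an estimator $\hat f$ is the infimum of all $b$ for which
$$P_f\Big(\sup_{y}\rho(f,\hat f(y))>b\Big)\to0\qquad\text{as }n\to\infty .$$
Here $y$ ranges over all series obtained from $X_1,\dots,X_n$ by replacing at most $\varepsilon n$ values. Their positions and values may depend on the clean series. The *uniform breakdown value* is
$$\varepsilon^*(\hat f)=\sup\Big\{\varepsilon:\ \sup_{f\in\mathcal F_p}B(\hat f,f,\varepsilon)<\infty\Big\}.$$
For equivariant estimators of location or scatter, the suitably normalized bias is the same at every member of the model, so uniformity is automatic. Here we impose it directly. This excludes constant estimators without requiring any equivariance.

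### 2.3 A cellwise minimum distance estimator

We use more lags than the model has. Put $q=\lceil\sqrt{\log n}\,\rceil$, and let $\hat P$ be the empirical distribution of the rows of the lag matrix with $q$ columns. Let $P_g$ be the distribution of $q$ consecutive values under $g$. For distributions on $\mathbb R^q$ define the cellwise distance
$$D_n(P,Q)=\inf\ \frac1q\sum_{j=1}^q E\min(1,\,q|U_j-V_j|),$$
where the infimum is over all couplings of $U\sim P$ and $V\sim Q$.

If the Yule–Walker fit $\tilde f$ satisfies $D_n(\hat P,P_{\tilde f})\le1/q$, we put $\hat f_{\rm MD}=\tilde f$. Otherwise $\hat f_{\rm MD}$ is the first $g$, in a fixed dense sequence in $\mathcal F_p$, that minimizes $D_n(\hat P,P_g)$ up to $1/q$. Such a switch between two fits was also used by Muler et al. (2009).

The population version of $D_n$ is the distance of Ornstein (1973),
$$\bar d(f,g)=\inf P(X_0\ne Y_0).$$
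The infimum is over all jointly stationary pairs of series that are each Gaussian, with spectral densities $f$ and $g$. See also Gray et al. (1975). Distances of this kind entered robustness through Papantoni-Kazakos and Gray (1979). Put
$$\Omega_p(\delta)=\sup\{\rho(f,g):\ f,g\in\mathcal F_p,\ \bar d(f,g)\le\delta\}.$$

**Proposition 1.** *Every estimator satisfies $\sup_fB(\hat f,f,\varepsilon)\ge\frac12\Omega_p(\delta)$ for all $\delta<2\varepsilon$. For $\varepsilon<1/2$ we have $\sup_fB(\hat f_{\rm MD},f,\varepsilon)\le\Omega_p(2\varepsilon)$. On clean data $\hat f_{\rm MD}$ equals the Yule–Walker fit with probability tending to one, so it is asymptotically efficient.*

This adapts the arguments of Donoho and Liu (1988) and He and Simpson (1993). The real work is to determine $\Omega_p$.

## 3 Breakdown values

### 3.1 An upper bound for all estimators

If $X_t$ is an AR(1) series with coefficient $\beta$, then $(-1)^tX_t$ is one with coefficient $-\beta$, and they agree at all even times. The next result shows that very different models of higher order can agree much more often.

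**Proposition 2.** *If $p\ge1$ and $\delta>1/2$, then $\Omega_p(\delta)=\infty$. If $m\ge3$, $p\ge2m-2$ and $\delta>1/m$, then also $\Omega_p(\delta)=\infty$.*

The construction puts double poles near all but two of the $m$-th roots of unity, and simple poles near the other two. Changing every $m$-th observation adds the same signal at all $m$ frequencies. This moves the two weak peaks, while it is negligible at the strong ones.

### 3.2 The bound is attained

One might expect a more elaborate construction to do better. The poles can cluster at many scales, and the outliers need not be periodic. The following result rules this out.

**Proposition 3.** *Let $\delta_1=1/2$, $\delta_5=1/4$, and $\delta_p=1/(\lfloor p/2\rfloor+1)$ for all other $p$. Then $\Omega_p(\delta)<\infty$ for every $\delta<\delta_p$.*

The proof turns an unbounded discrepancy into a Hermitian form that must vanish on a subspace. Counting dimensions then shows that a fraction $\delta$ of outliers needs at least $1/\delta-2$ strong peaks to hide behind. Each of these uses up two poles.

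Propositions 1 to 3 combine into our main result.

**Theorem 1.** *For every $p$, the estimator $\hat f_{\rm MD}$ has the highest uniform breakdown value of all estimators. This value is*
$$\varepsilon^*=\begin{cases}1/(p+2)&\text{for even }p,\\[2pt] 1/(p+1)&\text{for odd }p\notin\{1,5\},\\[2pt] 1/4&\text{for }p=1,\end{cases}$$
*and it lies in $[1/8,1/6]$ for $p=5$.*

| $p$ | 1 | 2 | 3 | 4 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| casewise bound | 1/4 | 1/6 | 1/8 | 1/10 | 1/14 | 1/16 | 1/18 |
| optimal value | 1/4 | 1/4 | 1/4 | 1/6 | 1/8 | 1/8 | 1/10 |

The AR(3) example of the introduction has $\varepsilon=1/7$, well below the optimal value $1/4$.

## 4 Maximum bias

A bounded bias could still be very large. We now find its order for small $\varepsilon$, without any condition on the poles.

**Theorem 2.** *There are absolute constants $c,C>0$ such that for all $p\ge1$ and $\varepsilon\le c/p$,*
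$$c\,\varepsilon p\ \le\ \inf_{\hat f}\sup_{f\in\mathcal F_p}B(\hat f,f,\varepsilon)\ \le\ \sup_{f\in\mathcal F_p}B(\hat f_{\rm MD},f,\varepsilon)\ \le\ C\,\varepsilon p .$$

The proof reads the value of the spectrum at any one frequency from $O(p)$ observations. They form a fixed number of blocks, whose spacing is adapted to the nearby poles.

The distance $\rho$ controls the usual parameters. Since $\log\sigma^2=\int\log f$, we have $|\log(\hat\sigma^2/\sigma^2)|\le\rho$. For $p=1$, comparing the frequencies $0$ and $\pi$ gives $|\hat\beta-\beta|\le C\rho\,(1-\beta^2)$ when $\rho\le1$. So the bias of $\hat\beta$ shrinks as $\beta$ approaches a unit root.

## 5 Discussion and open problems

### 5.1 The role of uniformity

Theorem 1 is about the worst model. It does not say that all estimators fail at a given model once $\varepsilon$ exceeds $\varepsilon^*$. It says that beyond this fraction no bound on the bias can hold for all stationary models.

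That such a bound exists at all is special to pure autoregressions. Take $f=1$ and the ARMA(1,1) density $g=1+Ra^2/(a^2+|1-e^{i\omega}|^2)$. Then $\rho(f,g)=\log(1+R)$, whereas Lemma 2 below with $\ell=1$ gives $\bar d(f,g)\le(\int (g-1))^{1/2}\to0$ as $a\to0$. Hence the uniform breakdown value is zero for the ARMA(1,1) class.

### 5.2 What remains open

We did not determine the value for $p=5$. The proof reduces that case to one explicit configuration of poles. Our results assume Gaussian innovations and mean zero, and they let $n\to\infty$ at each fixed model. The estimator $\hat f_{\rm MD}$ is a benchmark, and we have no fast algorithm for it. It would be useful to know whether a practical cellwise estimator reaches the same breakdown value.

## 6 Conclusion

The propagation of outliers through the lags of an autoregression is only partly an artifact of casewise methods. Treating outliers as cells raises the uniform breakdown value from at most $1/(2p+2)$ to about $1/p$, at no asymptotic cost in efficiency. The remaining dependence on $p$ is caused by aliasing, and no estimator can remove it.

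## Appendix

We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ when this holds in both directions. For $T=1/f$ and a sequence $u\in\ell^2$ with Fourier transform $\hat u$, put $\|u\|_T^2=\int|\hat u|^2T$. Let $\Sigma_J$ be the covariance matrix of $(X_t)_{t\in J}$ for a finite set $J$. The inverse of the full covariance operator is multiplication by $T$, so the Schur complement formula gives
$$e^*\Sigma_J^{-1}e=\min\{\|u\|_T^2:\ u=e\text{ on }J\}.\tag{1}$$

### A.1 The estimator

**Lemma 1.** *(i) If $n$ consecutive values under $f$ and $g$ can be coupled with an expected number of mismatches at most $\delta n+o(n)$, then $\bar d(f,g)\le\delta$.*

*(ii) Let $f,g_n\in\mathcal F_p$ and $\limsup D_n(P_f,P_{g_n})\le\delta<1$. Then every subsequence of $g_n$ has a further subsequence that converges in $\rho$ to some $g\in\mathcal F_p$ with $\bar d(f,g)\le\delta$.*

*Proof.* (i) Move the time origin to a uniformly random position in the block, and take a weak limit. The limit is jointly stationary and has the right marginals. Since $\{x\neq y\}$ is open, $P(X_0\ne Y_0)\le\delta$.

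(ii) With probability bounded away from zero, a variable with variance $\int g_n$ lies within distance 1 of one with variance $\int f$. So $\int g_n$ is bounded. The construction in (i) again gives a stationary limit with $P(X_0\ne Y_0)\le\delta$. We may assume that the poles of $g_n$ converge, and that its innovation scale converges to some $\tau<\infty$.

If $\tau=0$, then $Y$ satisfies an exact recurrence of order $p$. Any $p+1$ of its values then lie in a fixed proper subspace, which the corresponding values of $X$ avoid almost surely. So $X$ and $Y$ agree at most $p$ times, contradicting $\delta<1$. Hence $\tau>0$. By Fatou's lemma no limiting pole is on the unit circle, so $g_n$ converges in $\rho$. ∎

*Proof of Proposition 1.* Let $\bar d(f,g)<2\varepsilon$. By Markov's inequality, coupled series of length $n$ differ in at most $2\lfloor\varepsilon n\rfloor$ places with probability bounded away from zero. On that event some series $y$ is an allowed contamination of both. The triangle inequality gives $\rho(f,g)\le B(\hat f,f,\varepsilon)+B(\hat f,g,\varepsilon)$, which proves the first claim.

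Next we show that $D_n(\hat P,P_f)=o_P(1/q)$ on clean data. Divide $[-q,q]^q$ into $(2q^4)^q=n^{o(1)}$ cubes of side $q^{-3}$. The complement has probability $o(1/q)$, and moving mass within a cube costs at most $q^{-2}$. A Gaussian autoregression mixes geometrically, so the empirical frequency of each cube has variance $O(q/n)$. Summing the standard deviations over the cubes proves the bound.

Generating two series from the same white noise gives $D_n(P_f,P_{\tilde f})\le q\|\sqrt f-\sqrt{\tilde f}\|_2=O_P(q/\sqrt n)$. This proves the last claim.

Finally, contamination changes at most $\varepsilon n$ cells in each column, so it moves $\hat P$ by at most $\varepsilon+o(1)$. Hence $D_n(P_f,P_{\hat f_{\rm MD}(y)})\le2\varepsilon+o_P(1)$, uniformly in $y$. Lemma 1(ii) now gives the second claim. ∎

### A.2 The upper bound on the breakdown value

The next lemma shifts a Gaussian series piece by piece. It is a version, with windows instead of single cells, of the hybrid couplings of Diakonikolas et al. (2025).

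**Lemma 2.** *Let $X^0+N'$ and $X^0+N''$ be Gaussian series with spectral densities $f$ and $g$. Let $N$ be a real series equal to $N'-N''$ outside a periodic set $S$ of density $s$. Assume that $X^0$ has spectral density $1/T_0\in\mathcal F_p$ and is independent of $(N',N'',N)$. Let $\chi_i(t)=\chi(t-i\ell)$, where $\chi$ has at most $2\ell$ nonzero values and $\sum_i\chi_i=1$. Then*
$$\bar d(f,g)\le s+\sup_i\big(E\|\chi_iN\|_{T_0}^2\big)^{1/2}.$$

*Proof.* Work on $J=\{1,\dots,n\}\setminus S$. For a fixed $u$, the laws of $X^0$ and $X^0+u$ on $J$ have total variation distance at most $\|u\|_{T_0}/2$, by (1). Their marginals outside the support of $u$ coincide. So they can be coupled to agree always outside that support, and everywhere except with probability $\|u\|_{T_0}/2$.

Condition on $(N',N'',N)$, add the pieces $\chi_iN$ one at a time, and glue the couplings. Each of the $n/\ell+O(1)$ pieces causes at most $\ell\|\chi_iN\|_{T_0}$ mismatches on average. Extend the coupling to $S$ arbitrarily and apply Lemma 1(i). ∎

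*Proof of Proposition 2.* The first claim follows from the AR(1) example in Section 3.1, with $\beta\to1$.

For the second, fix $m\ge3$ and $R>0$, and let $a\to0$. Implied constants may depend on $m$ and $R$. Put $\theta=2\pi/m$ and
$$t(x)=|1-e^{ix}|^2+a^2,\qquad P(z)=\frac{z^m-1}{(z-e^{i\theta})(z-e^{-i\theta})}.$$
Define
$$\begin{aligned}1/f&=(|P(e^{i\omega})|^4+a^4)\;t(\omega-\theta-Ra)\;t(\omega+\theta+Ra),\\ 1/g&=(|P(e^{i\omega})|^4+a^4)\;t(\omega-\theta+Ra)\;t(\omega+\theta-Ra).\end{aligned}$$
Both densities belong to $\mathcal F_{2m-2}$, and $f\asymp g$. At $\omega=\theta+Ra$ the ratio $f/g$ tends to $1+4R^2$. Since $R$ is arbitrary, it suffices to prove that $\bar d(f,g)\le1/m+o(1)$.

*Separating the weak peaks.* Put $w=a^{1/4}$ and $r(x)=1/t(x-Ra)-1/t(x+Ra)$. The function $r$ is odd, and $|r(x)|\lesssim a(|x|+a)^{-3}$. For $|x|\le w$ we have
$$f(\theta+x)=\frac{c(x)(1+O(a))}{t(x-Ra)},\qquad g(\theta+x)=\frac{c(x)(1+O(a))}{t(x+Ra)},$$
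where $c(x)=\kappa+O(|x|)$ for a constant $\kappa>0$. Hence $f-g=\kappa r(x)+O(af)$ there.

Let $H(x)=\kappa\max(r(x),0)$ for $|x|\le w$ and $H(x)=0$ otherwise, extended periodically. Put
$$h_1(\omega)=H(\omega-\theta)+H(-\omega-\theta),\qquad h_2(\omega)=H(\omega+\theta)+H(\theta-\omega).$$
Then $f_1=f-h_1$ and $g_1=g-h_2$ are both of order $f$. Within distance $w$ of $\pm\theta$ they differ by $O(af)$. Elsewhere they equal $f$ and $g$, and differ by $O(af/w)$.

*The coupling.* Choose a constant $c_0>0$ such that $f_0=c_0f$ satisfies $f_1,g_1\ge2f_0$. We take three independent components.

- The series $X^0$ has spectral density $f_0=1/T_0$.
- The series $X^1$ and $Y^1$ have spectral densities $f_1-f_0$ and $g_1-f_0$, and are generated from the same white noise. Their difference has spectral density $(\sqrt{f_1-f_0}-\sqrt{g_1-f_0})^2\lesssim(a/w)^2f$.
- The series $Z$ is circular complex Gaussian with spectral density $H$. Then $2\,\mathrm{Re}(e^{i\theta t}Z_t)$ and $-2\,\mathrm{Re}(e^{-i\theta t}Z_t)$ have spectral densities $h_1$ and $h_2$. Their difference is $4\cos(\theta t)\,\mathrm{Re}\,Z_t$.

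For $t\notin m\mathbb Z$ we have $2\cos\theta t=-\sum_{k\ne\pm1}e^{ik\theta t}$, with $k$ taken modulo $m$. So Lemma 2 applies with $S=m\mathbb Z$ and
$$N_t=X^1_t-Y^1_t-2\,\mathrm{Re}\,Z_t\sum_{k\ne\pm1}e^{ik\theta t}.$$

*The cost.* Take $\ell=\lceil1/a\rceil$, and let the $\chi_i$ be a fixed smooth partition of unity stretched by $\ell$. Summation by parts gives $|\hat\chi(\xi)|\lesssim\ell(1+\ell|\xi|)^{-6}$ for $|\xi|\le\pi$. Also $T_0(\omega+\xi)\lesssim T_0(\omega)(1+\ell|\xi|)^8$. Hence a stationary series $V$ with spectral density $h$ satisfies
$$E\|\chi_i\,e^{ik\theta t}V\|_{T_0}^2\lesssim a^{-1}\int h(\omega)\,T_0(\omega+k\theta).$$
For $X^1-Y^1$ and $k=0$ this is $O(a/w^2)$. The spectral density of $2\,\mathrm{Re}\,Z$ is $\kappa|r(x)|$ on $|x|\le w$ and zero elsewhere. For $k\ne\pm1$ we have $T_0(k\theta+x)\lesssim(|x|+a)^4$, so each remaining term is $O(w^2)$. Therefore $\bar d(f,g)\le1/m+O(a^{1/4})$. ∎

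### A.3 The lower bound on the breakdown value

We need two lemmas on series that agree with positive probability. The first is the usual step in the construction of a Hilbert cube.

**Lemma 3.** *Let $(U,V)$ be jointly stationary with $P(U_0=V_0)\ge c$. For every integer $H\ge4/c^2$ there is an integer $L\in[c^2H/8,H]$ with $P(U_0=V_0,\ U_L=V_L)\ge c^2/2$.*

*Proof.* By Jensen's inequality, the average of $P(U_h=V_h,\,U_{h'}=V_{h'})$ over $1\le h,h'\le H$ is at least $c^2$. The pairs with $|h-h'|<c^2H/8$ form a fraction at most $c^2/2$. ∎

**Lemma 4.** *For each $n$ let $(U,V)$ be a jointly stationary pair of series, each circular complex Gaussian, with $P(U_0=V_0)\ge c>0$. Let $\eta=\eta_n\to0$ and $A=A_n>0$. Suppose that their spectral densities $u_n$ and $v_n$ satisfy $u_n(\eta s)+v_n(\eta s)\lesssim A\min(1,s^{-2})$ for $|s|\le\pi/\eta$. Suppose also that for $s\ne0$,*
$$\frac{u_n(\eta s)}A\to F\,\frac{|\Psi(s)|^2}{|s|^{2\mu}},\qquad \frac{v_n(\eta s)}A\to G\,\frac{|\Psi(s)|^2}{|s|^{2\mu}} .$$
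*Here $\mu\ge1$ is an integer, and $\Psi\not\equiv0$ is a finite linear combination of functions $e^{i\lambda s}$ with real $\lambda$. Then $F=G$.*

*Proof.* Consider $(\eta A)^{-1/2}(U,V)_{\lfloor t/\eta\rfloor}$ for rational $t$. By dominated convergence, the covariances of each component converge, and one-step increments tend to zero in $L^2$. Along a subsequence we obtain a jointly stationary limit $(U(t),V(t))$. Its components are mean square continuous and Gaussian, with the two limiting spectral densities. Since equality is a closed condition, $P(U(0)=V(0))\ge c$.

The indicator of $\{U(t)=V(t)\}$ is continuous in probability. Indeed, it can be approximated in $L^1$ by a bounded continuous function of $U(t)-V(t)$, with an error that does not depend on $t$. So for fixed $K$, the probability that $U=V$ at all of $0,h,\dots,(K+\mu)h$ is at least $c-o(1)$ as $h\to0$.

Take the $\mu$-th differences of $U$ on this grid, multiplied by $h^{1/2-\mu}$. Their covariance at lag $j$ is
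$$\frac F{2\pi}\int_{\mathbb R}\frac{|e^{is}-1|^{2\mu}}{|s|^{2\mu}}\,e^{ijs}\,|\Psi(s/h)|^2\,ds .$$
By the Riemann–Lebesgue lemma this tends to $F\gamma_j$, where $\gamma_0>0$ and $\gamma_j\to0$ as $j\to\infty$. For $V$ the limit is $G\gamma_j$.

So for every $K$, the laws of $K$ consecutive terms of Gaussian sequences with covariances $F\gamma_j$ and $G\gamma_j$ have total variation distance at most $1-c$. Their mean squared moduli converge in probability to $F\gamma_0$ and $G\gamma_0$ as $K\to\infty$. Hence $F=G$. ∎

*Proof of Proposition 3.* Suppose the claim fails. Then for some $\delta<\delta_p$ there are $f_n,g_n\in\mathcal F_p$ with $\rho(f_n,g_n)\to\infty$, and stationary couplings with $P(X_0\ne Y_0)\le\delta$. We pass to subsequences freely. In particular all poles converge, and each ratio of positive quantities considered below converges in $[0,\infty]$. Implied constants do not depend on $n$.

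**Step 1: times of agreement.** The random sets $\{t:X_t=Y_t\}$ converge in law to a stationary random set $\mathcal E$ with $P(0\in\mathcal E)\ge1-\delta$. By the ergodic theorem, $\mathcal E\cap\mathbb N$ has density at least $1-\delta$ with positive probability. There are only countably many finite sets, so almost surely every finite $J\subset\mathcal E$ has $P(J\subset\mathcal E)>0$.

We can thus fix a deterministic set $E\subset\mathbb N$ of density at least $1-\delta$ with the following property. *For each finite $J\subset E$, the probability that $X=Y$ on $J$ stays bounded away from zero.* We identify $v\in\mathbb C^J$ with the polynomial $v(z)=\sum_{t\in J}v_tz^t$.

**Step 2: the innovation scales are comparable.** Let $\sigma_n$ and $\tau_n$ be the innovation scales of $f_n$ and $g_n$. Rescale so that the larger is 1, and suppose that $\tau_n\to0$. Take $J\subset E$ with $p+1$ elements. There is a real unit vector $v$ whose polynomial is divisible by the monic polynomial that has the poles of $g_n$ as its roots.

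The quotient has bounded coefficients, so $\sum v_tY_t$ has variance $O(\tau_n^2)$. But $\sum v_tX_t$ has variance at least $\min f_n\ge4^{-p}$. These two Gaussian variables cannot agree with probability bounded away from zero. By symmetry, both scales have positive limits.

**Step 3: a frequency and a scale.** We will choose frequencies $\omega_n$ with $e^{i\omega_n}\to\zeta_0$. Given $\zeta_0$, take an integer $M$ such that every limiting pole that equals $\zeta_0$ times a root of unity is one of the points $\zeta_k=\zeta_0e^{2\pi ik/M}$, $0\le k<M$. Put $\omega_{n,k}=\omega_n+2\pi k/M$ and
$$\varphi_k(y)=\prod_{\alpha}\max\big(|e^{i\omega_{n,k}}-\alpha|,\,y\big)^{-2},$$
where $\alpha$ runs over the poles of $f_n$. Define $\psi_k$ in the same way from $g_n$.

We claim that there are $\eta=\eta_n\to0$, $A=A_n\gtrsim\eta^{-2}$, an integer $\mu\ge1$ and a set $\mathcal S$ of indices $k$ with the following properties.

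- (a) The distance from any $e^{i\omega_{n,k}}$ to any pole, divided by $\eta$, tends to $0$ or $\infty$.
- (b) For $k\notin\mathcal S$ and $\eta\le y\le\pi$ we have $\varphi_k(y)+\psi_k(y)\lesssim A(\eta/y)^2$.
- (c) For $k\notin\mathcal S$ and $s\ne0$, the values of $f_n/A$ and $g_n/A$ at $\omega_{n,k}+\eta s/M$ converge to $F_k|s|^{-2\mu}$ and $G_k|s|^{-2\mu}$. The set $\mathcal D=\{k\notin\mathcal S:F_k\ne G_k\}$ is not empty.
- (d) For $k\in\mathcal S$, the point $\zeta_k$ is a limiting pole of both $f_n$ and $g_n$, with the same multiplicity, which is at least 2.

*Case I: some point $\zeta_0$ on the unit circle has different multiplicities as a limiting pole of $f_n$ and of $g_n$.* Take $e^{i\omega_n}=\zeta_0$. Let $\eta\to0$ so slowly that all poles are within $o(\eta)$ of their limits.

Near $\zeta_k$, the pointwise limits of $f_n$ and $g_n$ behave like $a_k|x|^{-2\mu_k}$ and $b_k|x|^{-2\nu_k}$, where $x$ is the angular distance to $\zeta_k$. Let $\mu$ be the largest value of $\max(\mu_k,\nu_k)$ over those $k$ with $(a_k,\mu_k)\ne(b_k,\nu_k)$. Since $k=0$ is among them, $\mu\ge1$. Take $A=\eta^{-2\mu}$ and $\mathcal S=\{k:\max(\mu_k,\nu_k)>\mu\}$. Then (a) to (d) hold, and in addition $a_k=b_k$ for $k\in\mathcal S$.

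*Case II: all multiplicities on the unit circle agree.* Choose $\omega_n$ with $|\log(f_n/g_n)(\omega_n)|\to\infty$. Let $r_1\ge\dots\ge r_p$ and $r_1'\ge\dots\ge r_p'$ be the distances from $e^{i\omega_n}$ to the poles of $f_n$ and $g_n$. By Step 2 there is a smallest $j$ for which $r_j/r_j'$ tends to $0$ or $\infty$. By symmetry we assume it tends to $0$.

Choose $\eta=o(r_j')$ such that each distance in (a) that is $o(r_j')$ is also $o(\eta)$. This gives (a). Put $\mu=p-j+1$ and $A=\varphi_0(\eta)$. Exactly $\mu$ poles of $f_n$ lie within $o(\eta)$ of $e^{i\omega_n}$. So $A\gtrsim\eta^{-2}$, and for $y\ge\eta$ we have
$$\varphi_0(y)\le A(\eta/y)^2,\qquad \psi_0(y)\lesssim\varphi_0(y)\,\frac{y^2}{\max(y,r_j')^2}.$$
Hence (b) and (c) hold at $k=0$, with $F_0>0=G_0$.

Let $\mathcal S$ consist of the $k\ne0$ for which $\zeta_k$ is a multiple limiting pole. At each remaining $k\neq0$ there is at most one pole of each density, so $\varphi_k,\psi_k\lesssim y^{-2}$. This gives (b). The limits in (c) at such a $k$ are multiples of $|s|^{-2}$. They vanish unless $A\asymp\eta^{-2}$, and in that case $\mu=1$. This gives (c), and (d) holds by construction.

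In both cases each $k\in\mathcal D$ needs a pole of $f_n$ or $g_n$ that converges to $\zeta_k$, because $A\to\infty$. With (d) this gives
$$2|\mathcal S|+1\le p,\qquad\text{and in particular}\qquad\delta|\mathcal S|<1.\tag{2}$$

**Step 4: filters that remove the strong peaks.** Let $Q_n$ be the monic polynomial whose roots are the poles of $f_n$ and of $g_n$ that converge to some $\zeta_k$ with $k\in\mathcal S$. Let $Q$ be its limit. Let $\mathcal P_0$ be the span of the sequences $t^i\zeta_k^t$, where $k\in\mathcal S$ and $i$ is less than the multiplicity of $\zeta_k$ in $Q$. Put
$$\mathcal P=\mathcal P_0\oplus\mathrm{span}\{\zeta_k^t:k\in\mathcal D\},\qquad \mathcal N=\{u\in\mathcal P:\ u=0\text{ on }E\}.$$
We claim that
$$\mathcal N\cap\mathcal P_0=\{0\},\qquad\dim\mathcal N\le\delta\,(|\mathcal S|+|\mathcal D|).\tag{3}$$

Call a residue class modulo $M$ good if it contains infinitely many points of $E$. The other classes have total density at most $\delta$. On each class, $\zeta_0^{-t}u(t)$ is a polynomial in $t$. So for $u\in\mathcal N$, the periodic sequence that multiplies each power $t^i$ vanishes on all good classes.

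A nonzero combination of $r$ distinct exponentials cannot vanish at $r$ consecutive times, by the Vandermonde determinant (as in Donoho and Stark, 1989). Since $\delta|\mathcal S|<1$, a combination of the exponentials from $\mathcal S$ that vanishes on the good classes must be zero. This proves the first part of (3).

It also shows that elements of $\mathcal N$ contain no positive powers of $t$. So they are combinations of $r=|\mathcal S|+|\mathcal D|$ exponentials, and are determined by their values at any $r$ consecutive times. Each such window must therefore contain at least $\dim\mathcal N$ times outside the good classes. Averaging over windows proves the second part of (3).

Choose a finite $J\subset E$ such that the elements of $\mathcal P$ that vanish on $J$ are exactly those of $\mathcal N$. The vectors $v\in\mathbb C^J$ then represent all linear functionals on $\mathcal P/\mathcal N$. Such a $v$ annihilates $\mathcal P_0$ if and only if $Q$ divides $v(z)$. By (3), the space
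$$\mathcal V=\{(v(\zeta_k))_{k\in\mathcal D}:\ v\in\mathbb C^J,\ Q\text{ divides }v\}$$
has dimension $|\mathcal D|-\dim\mathcal N$.

The first part of (3) also says that $v\mapsto v\bmod Q$ maps $\mathbb C^J$ onto the polynomials of degree less than $\deg Q$. This map has full rank and depends continuously on $Q$. So every $v\in\mathbb C^J$ divisible by $Q$ is the limit of vectors $v_n\in\mathbb C^J$ divisible by $Q_n$.

**Step 5: an identity.** We show that every such $v$ satisfies
$$\sum_{k\in\mathcal D}(F_k-G_k)\,|v(\zeta_k)|^2=0.\tag{4}$$

Take an independent copy $(X',Y')$ of the coupled pair, and an independent uniform angle $\Phi$. Replace $X$ by $e^{i\Phi}(X+iX')/\sqrt2$, and $Y$ likewise. The new series are circular Gaussian with the same spectral densities, and still agree on $J$ with probability bounded away from zero. Put
$$U_j=e^{-i\omega_nMj}\sum_{t\in J}v_{n,t}X_{Mj+t},$$
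and define $V$ in the same way from $Y$. The pair $(U,V)$ is jointly stationary, thanks to $\Phi$. The spectral density of $U$ at $\xi\in[-\pi,\pi]$ is
$$\frac1M\sum_{k=0}^{M-1}|v_n(e^{i\omega})|^2f_n(\omega)\Big|_{\omega=\omega_{n,k}+\xi/M}.\tag{5}$$

For each of the $2p$ poles $\alpha$ of $f_n$ and $g_n$, put $w=(\alpha e^{-i\omega_n})^M$ and $R=\max(|1-w|,\eta)$. If $\alpha$ converges to some $\zeta_k$, then $w\to1$ and $|1-w|\asymp|e^{i\omega_{n,k}}-\alpha|$. Otherwise the limit of $w$ is not a root of unity, by the choice of $M$.

We treat these poles one after another. Apply Lemma 3 with $H=\lfloor1/(2R)\rfloor$ if $w\to1$, and with a large constant $H$ otherwise. Then replace $U_j$ by $U_{j+L}-w^LU_j$, and $V_j$ likewise. After these $2p$ steps, $P(U_0=V_0)$ is still bounded away from zero. Both spectral densities have been multiplied by $\prod|z^L-w^L|^2$, where $z=e^{i\xi}$ and each $L\asymp1/R$. We now check the conditions of Lemma 4.

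*Domination.* Consider the $k$-th term of (5) and a pole $\alpha$ of $f_n$. We use the inequalities
$$|z-w|\le M|e^{i\omega}-\alpha|,\qquad|z^L-w^L|\le\min(2,L|z-w|).$$
If $\alpha\to\zeta_k$, they give
$$\frac{|z^L-w^L|}{|e^{i\omega}-\alpha|}\lesssim\frac1{\max(R,|z-w|)}\lesssim\frac1{\max(R,|\xi|)} .$$
For the other poles of $f_n$ this ratio is bounded. Indeed, either $\alpha$ converges to another $\zeta_l$ and the denominator is bounded below, or $L$ is bounded. The factors that come from the poles of $g_n$ are bounded as well.

So for $k\notin\mathcal S$, the filtered term is $\lesssim\varphi_k(\max(\eta,|\xi|))$. By (b) this is $\lesssim A\min(1,\eta^2/\xi^2)$. For $k\in\mathcal S$, the poles near $\zeta_k$ cancel against $v_n$, with a bounded quotient. That term is therefore $O(1)$, which satisfies the same bound because $A\gtrsim\eta^{-2}$. The same argument applies to $V$.

*Convergence.* Put $\xi=\eta s$ and use (a). If $|1-w|=o(\eta)$, then $w^L\to1$ and $\eta L\to\lambda>0$, so $z^L-w^L\to e^{i\lambda s}-1$.

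For every other pole, $z^L\to1$ and $1-w^L$ has a nonzero limit. When $w\to1$ this holds because $L|1-w|$ is bounded away from zero and at most $1/2$. Otherwise it holds because $L$ is bounded and the limit of $w$ is not a root of unity.

Thus $\prod(z^L-w^L)$ converges to a function $\Psi(s)$ as in Lemma 4. By (c), the limits in that lemma hold with
$$F=\frac1M\sum_{k\notin\mathcal S}F_k|v(\zeta_k)|^2,\qquad G=\frac1M\sum_{k\notin\mathcal S}G_k|v(\zeta_k)|^2 .$$
Lemma 4 gives $F=G$, which is (4).

**Step 6: counting.** By (4), a nondegenerate Hermitian form on $\mathbb C^{\mathcal D}$ vanishes on $\mathcal V$. Hence $\dim\mathcal V\le|\mathcal D|/2$, so that $\dim\mathcal N\ge\lceil|\mathcal D|/2\rceil$. With (3) this gives
$$\delta\ \ge\ \frac{\lceil|\mathcal D|/2\rceil}{|\mathcal S|+|\mathcal D|}\ \ge\ \frac1{|\mathcal S|+2}.\tag{6}$$
For even $p$, (2) gives $|\mathcal S|\le p/2-1$, so $\delta\ge\delta_p$. For $p=1$ and $p=5$ it gives $|\mathcal S|=0$ and $|\mathcal S|\le2$, and again $\delta\ge\delta_p$. These are contradictions.

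There remains $p=2s+1$ with $s\notin\{0,2\}$ and $\delta<1/(s+1)$. Then (2) and (6) force $|\mathcal S|=s$ and $|\mathcal D|\ge2$. So $f_n$ and $g_n$ each have $s$ double limiting poles at the points indexed by $\mathcal S$, and one further limiting pole. These two further poles are distinct points of the unit circle, so we are in Case I.

By conjugation symmetry the two simple poles are $1$ and $-1$. The set of double poles is then closed under conjugation and avoids $\pm1$. The equalities $a_k=b_k$ say that $|\zeta_k-1|/|\zeta_k+1|$ is the same for all $k\in\mathcal S$. A level set of this ratio on the circle is a single conjugate pair. Hence $s\in\{0,2\}$, a contradiction. ∎

*Proof of Theorem 1.* Let $\delta^*=\sup\{\delta:\Omega_p(\delta)<\infty\}$. By Proposition 1, the optimal uniform breakdown value is $\delta^*/2$, and $\hat f_{\rm MD}$ attains it. Proposition 2 gives $\delta^*\le1/2$ for all $p$, and $\delta^*\le1/(\lfloor p/2\rfloor+1)$ for $p\ge2$. Proposition 3 gives $\delta^*\ge\delta_p$. ∎

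### A.4 The maximum bias

Fix $\omega$ and write $T=1/f$. Put $K_J(T)=e^*\Sigma_J^{-1}e$ with $e=(e^{i\omega t})_{t\in J}$. When $J$ is an interval, this is the reciprocal of a Christoffel function. By (1), $K_J$ is increasing, homogeneous and concave in $T$. Let $J_0=\{1-p,\dots,0\}$, and define $b=K_{J_0}(T)/T(\omega)>0$.

**Lemma 5.** *Let $f\in\mathcal F_p$ and $J=\bigcup_{j=0}^N(J_0+j\ell)$. Then $K_J(T)=T(\omega)(b+Nc_\ell)$, where*
$$\ell\Big(1-\frac{\ell-1}{2b}\Big)\le c_\ell\le\ell .$$

*Proof.* The number $K_J$ is the squared norm of the linear functional $\Lambda(X_t)=e^{i\omega t}$ on the complex span of $(X_t)_{t\in J}$. Since $|\Lambda(W_t)|^2=T(\omega)$, we can multiply each innovation by a phase to obtain orthonormal $\tilde W_t$ with $\Lambda(\tilde W_t)=\sqrt{T(\omega)}$.

Let $\mathcal H_t$ be the span of $X_t,\dots,X_{t-p+1}$. Each element of $\mathcal H_0$ is a series $\sum_{t\ge0}h_t\tilde W_{-t}$ with geometrically decaying coefficients, and $\Lambda$ maps it to $\sqrt{T(\omega)}\sum h_t$. Let $\mathcal L$ be the finite-dimensional space of these coefficient sequences. Removing the first term of the series leaves an element of $\mathcal H_{-1}$. So $\mathcal L$ is invariant under the left shift, and hence under taking tail sums.

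The functional $h\mapsto\sum h_t$ has squared norm $b$ on $\mathcal L$. Its representer $k\in\mathcal L$ therefore satisfies $\sum k_t=\sum|k_t|^2=b$. The sequence $h_t=b^{-1}\sum_{u\ge t}k_u$ belongs to $\mathcal L$, and the Cauchy–Schwarz inequality gives $|h_t-1|^2\le t/b$.

By the Markov property, $\mathcal H_0+\mathcal H_\ell$ is the orthogonal sum of $\mathcal H_0$ and the space $\{\sum_{t<\ell}h_t\tilde W_{\ell-t}:h\in\mathcal L\}$. Each further block adds an orthogonal translate of that space. The squared norm of $\Lambda$ on it is $T(\omega)c_\ell$, where $c_\ell$ is the squared length of the projection of $(1,\dots,1)\in\mathbb C^\ell$ on the truncated sequences of $\mathcal L$. The sequence $h$ above shows that $0\le\ell-c_\ell\le\sum_{t<\ell}t/b$. ∎

*Proof of Theorem 2.* Put $\theta=1/100$ and $N=\theta^{-2}$. Let $\bar d(f,g)\le\delta\le2c/p$, and write $T_f=1/f$ and $T_g=1/g$.

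On any set $J$ of at most $(N+1)p$ times, the two laws have total variation distance at most $(N+1)p\delta$. Centered normal laws with variance ratio $r$ have distance $\gtrsim\min(1,|\log r|)$. So for $c$ small enough, every linear combination on $J$ has its variance ratio in $[e^{-\kappa},e^\kappa]$, where $\kappa\lesssim p\delta$ and $\kappa\le\theta$. It follows that
$$e^{-\kappa}\le K_J(T_g)/K_J(T_f)\le e^{\kappa}.\tag{7}$$

*A rough bound.* Fix $\omega$, and assume by symmetry that $b_f\le b_g$. Take $\ell=\lceil\theta b_f\rceil$, so that $b_f/(N\ell)\le\theta$. Applying (7) to $J_0$ gives $T_gb_g\le e^\kappa T_fb_f$ at $\omega$. Lemma 5 now yields
$$(1-\theta)T_f\le\frac{K_J(T_f)}{N\ell}\le(1+\theta)T_f,\qquad(1-\theta)T_g\le\frac{K_J(T_g)}{N\ell}\le T_g+e^\kappa\theta\,T_f ,$$
with the outer terms evaluated at $\omega$. By (7), both $T_g/T_f$ and its reciprocal are below $1.04$. Hence $\lambda=\max_\omega|T_g/T_f-1|\le1/4$.

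*A linear bound.* Suppose $\lambda>0$, and let $\omega$ attain this maximum. For $|s|\le s_0=1/(2\lambda)$ put $T_s=T_f+s(T_g-T_f)$. Then $T_f/2\le T_s\le3T_f/2$, so $1/T_s\in\mathcal F_p$ and $b_f/3\le b_s\le3b_f$. Take $\ell=\lceil\theta b_f\rceil$ again. By Lemma 5, the concave function
$$\Gamma(s)=\frac{K_J(T_s)-N\ell\,T_s(\omega)}{N\ell\,T_f(\omega)}$$
satisfies $|\Gamma|\le5\theta$ on $[-s_0,s_0]$. Since $s_0\ge2$, concavity gives $|\Gamma(1)-\Gamma(0)|\le20\theta/s_0=0.4\lambda$. Therefore
$$0.6\lambda\le\frac{|K_J(T_g)-K_J(T_f)|}{N\ell\,T_f(\omega)}\le(1+\theta)(e^\kappa-1).$$
So $\rho(f,g)\le2\lambda\lesssim p\delta$. Proposition 1 gives the upper bound of the theorem.

*The lower bound.* Put $m=\lfloor p/2\rfloor+1$ and $\Delta(\omega)=\sin^2(m\omega/2)/(m^2\sin^2(\omega/2))$. Then $0\le\Delta\le\Delta(0)=1$ and $\int\Delta=1/m$. Let $\gamma=\varepsilon m\le1$, and define $f,g\in\mathcal F_p$ by
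$$1/f=\Delta+1/m,\qquad1/g=1/f+\gamma\Delta^2 .$$

Apply Lemma 2 with $\ell=1$, $S=\emptyset$ and $T_0=2/g$. Generate $N'$ and $N''$ from the same white noise, with spectral densities $f-g/2$ and $g/2$. Their difference has spectral density at most $(f-g)^2/(2g)\le\gamma^2\Delta/2$. Since $\int T_0\le6/m$, we obtain $\bar d(f,g)\le\sqrt3\,\gamma/m<2\varepsilon$.

Evaluating at $\omega=0$ gives $\rho(f,g)\ge\log(1+\gamma/2)\gtrsim\varepsilon p$. Proposition 1 completes the proof. ∎

## References

Alqallaf, F., Van Aelst, S., Yohai, V. J. and Zamar, R. H. (2009). Propagation of outliers in multivariate data. *Ann. Statist.* 37, 311–331.

Bhatia, K., Jain, P., Kamalaruban, P. and Kar, P. (2016). Efficient and consistent robust time series analysis. arXiv:1607.00146.

Chen, S., Koehler, F., Moitra, A. and Yau, M. (2021). Kalman filtering with adversarial corruptions. arXiv:2111.06395.

Davies, P. L. and Gather, U. (2005). Breakdown and groups. *Ann. Statist.* 33, 977–1035.

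Diakonikolas, I., Diakonikolas, J., Kane, D. M., Lee, J. C. H. and Pittas, T. (2025). Linear regression under missing or corrupted coordinates. arXiv:2509.19242.

Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* 16, 552–586.

Donoho, D. L. and Stark, P. B. (1989). Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* 49, 906–931.

Genton, M. G. and Lucas, A. (2003). Comprehensive definitions of breakdown points for independent and dependent observations. *J. R. Stat. Soc. B* 65, 81–94.

Gray, R. M., Neuhoff, D. L. and Shields, P. C. (1975). A generalization of Ornstein's $\bar d$ distance with applications to information theory. *Ann. Probab.* 3, 315–328.

He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.* 21, 314–337.

Künsch, H. (1984). Infinitesimal robustness for autoregressive processes. *Ann. Statist.* 12, 843–863.

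Liu, Z., Park, J., Rekatsinas, T. and Tzamos, C. (2021). On robust mean estimation under coordinate-level corruption. *Proc. ICML*. arXiv:2002.04137.

Ma, Y. and Genton, M. G. (2000). Highly robust estimation of the autocovariance function. *J. Time Ser. Anal.* 21, 663–684.

Martin, R. D. and Yohai, V. J. (1986). Influence functionals for time series. *Ann. Statist.* 14, 781–818.

Martin, R. D. and Yohai, V. J. (1991). Bias robust estimation of autoregression parameters. In *Directions in Robust Statistics and Diagnostics, Part I*, 233–246. Springer.

Muler, N., Peña, D. and Yohai, V. J. (2009). Robust estimation for ARMA models. *Ann. Statist.* 37, 816–840.

Ornstein, D. S. (1973). An application of ergodic theory to probability theory. *Ann. Probab.* 1, 43–58.

Papantoni-Kazakos, P. and Gray, R. M. (1979). Robustness of estimators on stationary observations. *Ann. Probab.* 7, 989–1002.

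Raymaekers, J. and Rousseeuw, P. J. (2023). Challenges of cellwise outliers. arXiv:2302.02156.

Rousseeuw, P. J. and Leroy, A. M. (1987). *Robust Regression and Outlier Detection*. Wiley.

Yang, Y. and Sandberg, R. (2026). Subsample-based estimation under dynamic contamination. arXiv:2604.17676.
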